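# The Critical Dimension of Hopfield-Fenchel-Young Networks: Tight Storage Capacity for Structured Memories

Claude

*Autonomous unpublished manuscript*

## Abstract

Hopfield-Fenchel-Young networks retrieve exponentially many patterns exactly. Their structured variants retrieve pattern associations, such as subsets, trees or matchings, but the existing capacity theorem covers only single patterns and has no converse. We extend it to arbitrary structures and prove a matching converse. The dimension that random patterns need in order to store every association is governed by the square of an explicit Gaussian width. This formula is correct up to constant factors for every family of equal-size associations with a symmetric regularizer. Under a mild growth condition it is asymptotically exact, even with higher-order scores. We obtain the leading constants for $k$-subsets, sequential $k$-subsets, spanning trees and perfect matchings. For fixed $k$, we determine the exact capacity exponent of random patterns, and show that optimal placement improves it by at most a factor $O(\log k)$ as $k$ grows.

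## 1 Introduction

Modern Hopfield networks store a number of patterns that is exponential in their dimension (Demircigil et al., 2017; Ramsauer et al., 2021). With continuous states and softmax updates, the patterns are recovered only approximately. Santos et al. (2025) proved that Hopfield-Fenchel-Young (HFY) networks with a margin combine exponential capacity with **exact retrieval** in one iteration. They also considered structured networks, whose attractors are sums of patterns indexed by a combinatorial family $\mathcal Y$.

For structured networks, their analysis gives a sufficient separation condition but no capacity. The condition also deteriorates with the size $k$ of the associations: for $k$-subsets at a fixed temperature, even orthogonal patterns violate it once $k$ is large. We ask how many dimensions a given structure really requires.

**Main contributions.** The associations share their patterns, so their failures are strongly dependent. We handle this by comparing the worst interference in the network with the maximum of a Gaussian process, whose mean we call the **interference width** $w$.

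- We give a necessary and sufficient condition for one-step exact retrieval. For $k$-subsets it removes a factor $k$ from the earlier condition (§3).
- We prove that random patterns have **critical dimension** $w^2$, up to an explicit error, for every structure. This is our main result (§4.2).
- We evaluate $w$ for four standard structures (§4.3).
- We find the **exact capacity exponent** of random patterns for $k$-subsets with $k$ fixed, and bound what optimal placement can add (§5).

**Notation.** We identify $y\in\{0,1\}^N$ with a subset of $[N]$. For an ordered pair $y\ne y'$ we write $v=y-y'$ and $s=|y\setminus y'|$. Matrices carry the Frobenius inner product, and $\|\cdot\|_{L^r}$ is the $L^r$ norm of a random variable. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

**Table of Contents.** §2 Background; §3 Exact Retrieval; §4 Storage Capacity of Structured Networks; §5 Associations of Fixed Size; §6 Related Work; §7 Conclusions; Appendix A, Proofs of Main Text.

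## 2 Background

### 2.1 Structured HFY networks

Let the rows of $X\in\mathbb R^{N\times D}$ be patterns $x_1,\dots,x_N$ of norm $M$. A structure is a family $\mathcal Y\subseteq\{0,1\}^N$ with $|\mathcal Y|\ge2$, and its associations are the vectors $X^\top y$ for $y\in\mathcal Y$. At inverse temperature $\beta$, the update is

$$q\mapsto X^\top\hat y_\Omega(\beta Xq),\qquad \hat y_\Omega(\theta)=\operatorname*{argmax}_{\bar y\in\operatorname{conv}\mathcal Y}\ \theta^\top\bar y-\Omega(\bar y).\tag{1}$$

We consider regularizers of the form

$$\Omega(\bar y)=\Omega_0(\bar y)-\max\{\mathbb E_\pi h(y):\ \pi\text{ a distribution on }\mathcal Y\text{ with mean }\bar y\}.$$

Here $\Omega_0$ is strictly convex on $\operatorname{conv}\mathcal Y$ and continuously differentiable near it. The function $h:\mathcal Y\to\mathbb R$ collects the higher-order scores of a factor graph. Neither depends on $X$. This class contains SparseMAP (Niculae et al., 2018), where $\Omega_0=\frac12\|\cdot\|^2$, as well as $\alpha$-entmax and $\gamma$-normmax for $\alpha,\gamma>1$.

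### 2.2 Earlier guarantees

For $\mathcal Y=\{e_1,\dots,e_N\}$ and margin $m$, Santos et al. (2025, §4.5) show that separation $\Delta\ge m/\beta+2M\epsilon$ gives one-step exact retrieval under $\epsilon$-perturbations. They deduce two capacity bounds:

- Order $(2/\sqrt3)^D$ optimally placed patterns can be stored if $\epsilon\le\frac M4-\frac m{2\beta M}$.
- Order $\sqrt p\,\zeta^{(D-1)/2}$ random patterns can be stored with probability $1-p$ if $\epsilon\le\frac M2(1-\cos\frac1\zeta)-\frac m{2\beta M}$.

Their sufficient condition for structured networks (their §5.4) involves the diameter of $\mathcal Y$. For $k$-subsets they obtain $\Delta\ge k/\beta+2Mk\epsilon$. In all these statements, the separation of $y$ is $\Delta=\min_{y'\ne y}\langle X^\top y,X^\top v\rangle$.

## 3 Exact Retrieval

We keep their notion of storage.

**Definition 1 (Storage).** Let $\epsilon>0$. The patterns *store* $\mathcal Y$ if the associations are distinct and, for every $y\in\mathcal Y$, one update (1) maps every $q$ with $\|q-X^\top y\|\le\epsilon$ to $X^\top y$.

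We give each ordered pair its own margin,

$$m(y,y')=\nabla\Omega_0(y)^\top v-h(y)+h(y').$$

The next statement, proved in Appendix A.1, follows from first-order optimality.

**Proposition 2 (Characterization of storage).** *The patterns store $\mathcal Y$ if and only if*

$$\langle X^\top y,X^\top v\rangle\ge m(y,y')/\beta+\epsilon\|X^\top v\|\qquad\text{for all }y\ne y'\text{ in }\mathcal Y.\tag{2}$$

Call the network **symmetric** if all members of $\mathcal Y$ have the same size $k$, the function $\Omega_0$ is permutation invariant, and $h=0$. The family $\mathcal Y$ itself need not have any symmetry.

In a symmetric network, $\nabla\Omega_0(y)$ takes one value on $y$ and another off $y$. Hence $m(y,y')=ms$, where $m>0$ is the difference of the two values. It equals $1$ for SparseMAP, $1/(\alpha-1)$ for entmax, and $k^{1/\gamma-1}$ for normmax.

If $\mathcal Y$ consists of all $k$-subsets, every $v$ is a sum of $s$ single swaps. By the triangle inequality, (2) is then equivalent to

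$$\Big\langle x_i-x_j,\ x_i+\sum_{l\in T}x_l\Big\rangle\ge\frac m\beta+\epsilon\|x_i-x_j\|\tag{3}$$

for all $i\ne j$ and all $(k-1)$-sets $T$ avoiding $i$ and $j$. In particular, $\Delta\ge m/\beta+2M\epsilon$ suffices **for every $k$**.

## 4 Storage Capacity of Structured Networks

In this section the patterns are independent and uniform on the sphere of radius $M$.

### 4.1 The interference width

Put $\delta=\epsilon/M$. For orthogonal patterns, the slack in (2) is $M^2$ times

$$a(y,y')=s-\frac{m(y,y')}{\beta M^2}-\delta\|v\|.$$

We assume that all slacks are positive. Random patterns become orthogonal as $D\to\infty$, so a negative slack makes storage fail with probability tending to one.

For symmetric networks we write

$$\mu=\frac m{\beta M^2},\qquad a_0=1-\mu-\sqrt2\,\delta,$$

and assume $a_0>0$. Then $a(y,y')=(1-\mu)s-\delta\sqrt{2s}$ lies in $[a_0s,s]$.

**Definition 3 (Interference width and critical dimension).** Let $G$ be a symmetric $N\times N$ matrix with zero diagonal and independent standard Gaussian entries above it. Set

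$$H_{y,y'}=-\frac{y^\top Gv}{a(y,y')},\qquad w=\mathbb E\max_{y\ne y'}(H_{y,y'})_+,$$

$$\sigma^2=\max_{y\ne y'}\operatorname{Var}H_{y,y'},\qquad\kappa=\max_{y\ne y'}\frac{\delta\|v\|}{a(y,y')}.$$

The *critical dimension* $D^*(p)$ is the least integer $D_1\ge2$ such that, in every dimension $D\ge D_1$, random patterns store $\mathcal Y$ with probability at least $1-p$.

### 4.2 The capacity formula

Our main result is proved in Appendices A.2 and A.3.

**Proposition 4 (Storage capacity for arbitrary structures).** *Let $0<\eta\le\frac12$ and $0<p<\frac12$, and let*

$$D_0=\frac C{\eta^2}\Big[(1+\kappa)^2\log\frac{|\mathcal Y|}{\eta p}+\sigma^2\log\frac1p\Big].$$

*Suppose that $D\ge D_0$.*

1. *If $D\ge(1+\eta)w^2$, the patterns store $\mathcal Y$ with probability at least $1-p$.*
2. *If $D\le(1-\eta)w^2$, they store $\mathcal Y$ with probability at most $p$.*

*Consequently*

$$|D^*(p)-w^2|\le\eta w^2+D_0+1.\tag{4}$$

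*In particular, for fixed $p$, we have $D^*(p)=(1+o(1))w^2$ along every sequence of networks with $(1+\kappa)^2\log|\mathcal Y|+\sigma^2=o(w^2)$.*

For symmetric networks the formula gives the right order with no growth condition at all. The proof is in Appendix A.4.

**Proposition 5 (Tightness for every family).** *Every symmetric network with $a_0>0$ satisfies*

$$c\,w^2\le D^*(p)\le C\,w^2\qquad(0<p<\tfrac12),$$

*where $c$ and $C$ depend only on $p,\mu,\delta$, and not on $N$, $k$ or $\mathcal Y$.*

For $\mathcal Y=\{e_1,\dots,e_N\}$ we have $H_{e_i,e_j}=G_{ij}/a_0$, so $w^2$ has order $\log N$. This is the exponential capacity of Santos et al. (2025).

### 4.3 Particular cases

The width can be read off from MAP problems with random unary scores. Let $\mathcal Y_v=\{y\in\mathcal Y:y-v\in\mathcal Y\}$. For $\mathcal Y'\subseteq\mathcal Y$, let $\omega(\mathcal Y')=\mathbb E\max_{y\in\mathcal Y'}g^\top y$, with $g$ a standard Gaussian vector. The next two statements are proved in Appendix A.5.

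**Proposition 6 (Evaluating the width).** *For a symmetric network with $a_0>0$, put $\psi(s)=\sqrt2/((1-\mu)\sqrt s-\sqrt2\,\delta)$. Then*

$$0\le w-\max_{y\ne y'}\psi(s)\,\omega(\mathcal Y_v)\le C\sqrt{k\log N}/a_0.$$

**Proposition 7 (Sharp thresholds).** *Fix $p\in(0,\frac12)$ and $\mu,\delta$ with $a_0>0$. Let $k\to\infty$ with $k=o(N)$, or let $n\to\infty$. Then $D^*(p)$ is asymptotic to the following values.*

| Structure | Critical dimension |
|---|---|
| $k$-subsets of $[N]$ | $4k^2\log(N/k)\,/\,a_0^2$ |
| Sequential $k$-subsets | $4k^2\log(N/k)\,/\,(a_0-2\lambda\mu)^2$ |
| Spanning trees of $K_n$ | $4n^2\log n\,/\,a_0^2$ |
| Perfect matchings of $K_{n,n}$ | $2n^2\log n\,/\,(1-\mu-\delta)^2$ |

*The second row uses $\Omega_0=\frac12\|\cdot\|^2$ and $h(y)=\lambda\sum_iy_iy_{i+1}$, with a fixed transition score $0\le\lambda<a_0/(2\mu)$. The other rows are symmetric networks. In the last two there is one pattern per edge.*

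The temperature and the noise radius stay fixed here while the associations grow. The earlier structured condition cannot reach this regime.

## 5 Associations of Fixed Size

For $k$-subsets with $k$ fixed, $w^2$ and $\log|\mathcal Y|$ have the same order. Proposition 5 still applies, but the exact constant requires a large deviation analysis. Let $I(t)=-\frac12\log(1-t^2)$ and

$$\phi(\rho)=\frac d2-\frac\mu d-\delta,\qquad\text{where }d=\sqrt{2-2\rho}.$$

For $b\in\{0,1\}$, define

$$\Lambda_b=\inf_{\substack{\rho,t\in[0,1)\\(k-1)t\ge\phi(\rho)}}\max\left\{\frac{I(\rho)}{2-b},\ \frac{I(\rho)+(k-1)I(t)}{k+1-b}\right\}.\tag{5}$$

**Proposition 8 (Exact capacity exponent).** *Consider a symmetric network on all $k$-subsets, with $k\ge1$, $\mu$ and $\delta$ fixed and $a_0>0$. Let $N=\lceil e^{\Lambda D}\rceil$ with $\Lambda>0$, and let $D\to\infty$.*

1. *Random patterns store all $k$-subsets with probability tending to $1$ if $\Lambda<\Lambda_0$, and to $0$ if $\Lambda>\Lambda_0$.*
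2. *If $\Lambda<\Lambda_1$, some placement on the sphere stores all $k$-subsets for all large $D$.*

The proof is in Appendix A.6. For $k=1$ the statement reduces to classical facts about random spherical codes. It gives the base $2/\sqrt3$ at $\epsilon=M/2-m/(\beta M)$, twice the radius in §2.2. The new cases are $k\ge2$.

Both exponents are asymptotic to $a_0^2/(4k^2)$ as $k\to\infty$, in agreement with Proposition 7. Indeed, $\rho=0$ gives this upper bound, since $\phi(0)=a_0/\sqrt2$. The first term in (5) then forces $\rho\to0$, and $I(t)\ge t^2/2$ gives the lower bound.

The next result, proved in Appendix A.7, limits what any placement can achieve.

**Proposition 9 (Optimal placement).** *Consider a symmetric network on all $k$-subsets.*

1. *If $k\ge4$, storage implies $N\le4k^{2+50D/k^2}$, whatever $\beta$ and $\epsilon$ are.*
2. *If $k=2$ and $D\ge3$, the largest $N$ that can be stored for some $\beta,\epsilon>0$ lies between $2^{D-2}+1$ and $2^D$.*

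## 6 Related Work

Sparse Hopfield networks were introduced by Hu et al. (2023), and the framework used here is that of Santos et al. (2025). For single patterns, Hu et al. (2024) relate optimal capacity to spherical codes, and Lucibello and Mézard (2024) compute exponential thresholds for softmax networks. Extreme angles between random points on the sphere are studied by Cai et al. (2013).

Decoding sums of random vectors by inner products is standard in hyperdimensional computing (Thomas et al., 2021). Wang et al. (2026) show that dimension $O(k^2\log N)$ suffices for top-$k$ retrieval from centroid queries. Garg et al. (2026) prove bounds $O(k^2\log N)$ and $\Omega(k^2\log(N/k)/\log k)$ for linear decoding of sparse vectors. These are the closest results we know for $k$-subsets. They give orders of magnitude, whereas we obtain the threshold for random patterns, its dependence on temperature and noise, and a formula for other structures.

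Several of our tools are borrowed. Lemma 10 uses Chatterjee's (2005) interpolation proof of the Sudakov–Fernique inequality, with a random covariance kernel as in Nourdin et al. (2014). Counting tuples by their Gram determinants follows Herold and Kirshanova (2017), and deleting bad tuples follows Erdős and Füredi (1983). The first part of Proposition 9 adapts the rank argument of Alon (2003), which also underlies the bound of Garg et al. (2026). The second part is a reduction to known theorems on acute sets.

## 7 Conclusions

We extended the exact-retrieval capacity theorem for HFY networks from single patterns to arbitrary structures, with a converse. A single Gaussian width determines the critical dimension of random patterns. Our results concern one-step retrieval without a post-transformation, and leave multi-step basins open. For optimally placed patterns, a factor $\log k$ remains between Propositions 8 and 9.

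## Appendix A. Proofs of Main Text

We use the following standard facts. Write $U=X/M$, with independent uniform unit rows $u_i$, and let $\nabla$ be the gradient on the product of spheres.

**(F1)** For Lipschitz $f$ and $r\ge2$,
$$\|f-\mathbb Ef\|_{L^r}\le C\sqrt{r/D}\,\big\||\nabla f|\big\|_{L^r}.$$
This follows from the logarithmic Sobolev inequality on the sphere (Mueller and Weissler, 1982), its tensorization, and Aida and Stroock (1994).

**(F2)** Take $n$ centered jointly Gaussian variables with variances at most $\sigma^2$. Their maximum has mean at most $\sigma\sqrt{2\log n}$, and exceeds its mean by $x$ with probability at most $e^{-x^2/(2\sigma^2)}$. If their pairwise $L^2$ distances are at least $R$, the mean is at least $cR\sqrt{\log n}$, by Sudakov's inequality. See Boucheron et al. (2013).

**(F3)** If $\mathbb E[Sf(S)]=\mathbb E[Kf'(S)]$ for all smooth $f$, then $S$ is within $2\mathbb E|K-1|$ of a standard Gaussian in total variation. This is Stein's bound; see Nourdin and Peccati (2012, Chapter 3).

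**(F4)** For fixed $n$, the off-diagonal entries of the Gram matrix $\Gamma$ of $u_1,\dots,u_n$ have density $e^{O(\log D)}(\det\Gamma)^{(D-n-1)/2}$ (Muirhead, 1982, §5.1).

### A.1 Proof of Proposition 2

The problem defining $\hat y_\Omega(\theta)$ is a differentiable concave maximization over distributions $\pi$ on $\mathcal Y$. A distribution with mean $\bar y$ is optimal if and only if every point of its support maximizes

$$y'\mapsto(\theta-\nabla\Omega_0(\bar y))^\top y'+h(y').\tag{6}$$

The only distribution with mean $y\in\mathcal Y$ is the point mass at $y$. Thus $\hat y_\Omega(\theta)=y$ if and only if $\theta^\top v\ge m(y,y')$ for all $y'\ne y$. Requiring this for $\theta=\beta Xq$ and all $q$ in the $\epsilon$-ball around $X^\top y$ gives exactly (2).

Suppose (2) holds. Adding it for $(y,y')$ and $(y',y)$ gives

$$\beta\|X^\top v\|^2\ge m(y,y')+m(y',y)=(\nabla\Omega_0(y)-\nabla\Omega_0(y'))^\top v>0.\tag{7}$$

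So the associations are distinct, and the patterns store $\mathcal Y$.

Conversely, suppose they store $\mathcal Y$. Take $q,q'$ in the ball around $X^\top y$, with scores $\theta,\theta'$ and maximizers $\bar y,\bar y'$. Since $X^\top\bar y=X^\top\bar y'$, we have $(\theta-\theta')^\top(\bar y-\bar y')=0$. Strict convexity of $\Omega$ forces $\bar y=\bar y'$.

One distribution $\pi$ is therefore optimal throughout the ball. The points of its support tie in (6) for an open set of queries, so they all have the same image under $X^\top$, namely $X^\top y$. By distinctness, $\pi$ is the point mass at $y$, and (2) follows. ∎

### A.2 A Gaussian comparison lemma

Let $A$ be any matrix with $N$ columns and $\|A\|_F=1$. The function $\|AU\|_F$ is 1-Lipschitz and has second moment 1. By (F1) its mean is within $C/\sqrt D$ of 1, and

$$\big\|\,\|AU\|_F-1\big\|_{L^r}\le C\sqrt{r/D}\qquad(r\ge2).\tag{8}$$

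**Lemma 10.** *Let $\mathcal A$ be a set of $n\ge2$ symmetric zero-diagonal matrices, one of which is $0$. Put*

$$F_A=\sqrt D\,\langle A,UU^\top\rangle,\quad H_A=\langle A,G\rangle,\quad w=\mathbb E\max_AH_A,\quad\sigma^2=\max_A\operatorname{Var}H_A.$$

*If $\eta,p\in(0,\frac12]$ and $D\ge C\eta^{-2}\log\frac n{\eta p}$, then with probability at least $1-p$,*

$$\Big|\max_AF_A-w\Big|\le\eta w+C\sigma\sqrt{\log(1/p)}.$$

**Proof.** *Step 1: integration by parts.* For $i\ne j$, the function $\langle u_i,u_j\rangle$ is an eigenfunction of the Laplacian on the product of spheres, with eigenvalue $-2(D-1)$. Hence, for smooth $f$,

$$\mathbb E[F_Af]=\frac{\mathbb E\langle\nabla F_A,\nabla f\rangle}{2(D-1)}.\tag{9}$$

We have $\operatorname{Var}H_A=2\|A\|_F^2$. For a nonzero symmetric zero-diagonal $A$, define

$$K_A=\frac{|\nabla F_A|^2}{2(D-1)\operatorname{Var}H_A}.$$

This ratio is unchanged by scaling $A$. For $\|A\|_F=1$, projecting the Euclidean gradient onto the tangent spaces gives

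$$K_A=\frac D{D-1}\Big(\|AU\|_F^2-\sum_i\zeta_i^2\Big),\qquad\zeta_i=\sum_{j\ne i}A_{ij}\langle u_i,u_j\rangle.$$

Given $u_i$, the variable $\zeta_i$ is a centered function of the other rows, with Lipschitz constant $(\sum_jA_{ij}^2)^{1/2}$. By (F1),

$$\Big\|\sum_i\zeta_i^2\Big\|_{L^r}\le\sum_i\|\zeta_i\|_{L^{2r}}^2\le Cr/D.$$

Together with (8), this yields

$$\|K_A-1\|_{L^r}\le C\sqrt{r/D}\qquad(2\le r\le D).\tag{10}$$

Let $\xi=\max|K_{A-B}-1|$ over distinct $A,B\in\mathcal A$, and let $r=2\log\frac n{\eta p}$. By (10) and the assumption on $D$,

$$\|\xi\|_{L^r}\le Cn^{2/r}\sqrt{r/D}\le\eta/e.$$

It follows that $\mathbb E(\xi-\eta)_+\le\eta\,\mathbb E(\xi/\eta)^r\le\eta e^{-r}\le\eta^2/n$.

*Step 2: the mean.* Take $G$ independent of $U$. For $L,\chi>0$, set

$$Z_A(\tau)=\sqrt\tau\,F_A+\sqrt{(1-\tau)\chi}\,H_A,\qquad\Theta(\tau)=\frac1L\,\mathbb E\log\sum_Ae^{LZ_A(\tau)}.$$

Let $\nu=\operatorname{softmax}(LZ(\tau))$. The smoothed maximum has Hessian $L(\operatorname{diag}\nu-\nu\nu^\top)$. Applying (9) to the $F_A$ and Gaussian integration by parts to the $H_A$ gives, for $0<\tau<1$,

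$$\Theta'(\tau)=\frac L4\,\mathbb E\sum_{A\ne B}\nu_A\nu_B\operatorname{Var}(H_A-H_B)\,(K_{A-B}-\chi).$$

Each variance is at most $4\sigma^2$. So $\Theta'\le L\sigma^2\eta^2/n$ when $\chi=1+\eta$, and $\Theta'\ge-L\sigma^2\eta^2/n$ when $\chi=1-\eta$.

The smoothed maximum exceeds the maximum by an amount in $[0,(\log n)/L]$. Integrating over $\tau$ with $L=n/(\sigma\eta)$ gives

$$\Big|\mathbb E\max_AF_A-w\Big|\le\eta w+2\eta\sigma\le7\eta w.$$

The last step uses $w\ge\sigma/\sqrt{2\pi}$, which holds because $0\in\mathcal A$.

*Step 3: concentration.* Since $0\in\mathcal A$, almost everywhere

$$\Big|\nabla\max_AF_A\Big|^2\le2(D-1)\sigma^2(1+\xi).$$

Apply (F1) with exponent $r'=2+\log(1/p)\le r$. The centered maximum has $L^{r'}$ norm at most $C\sigma\sqrt{r'}$. Markov's inequality, followed by replacing $\eta$ with $\eta/7$, completes the proof. ∎

### A.3 Proof of Proposition 4

Let $B_{y,y'}$ be the matrix $yv^\top+vy^\top$ with its diagonal set to zero. Let $A_{y,y'}=-B_{y,y'}/(2a(y,y'))$, so that $\langle A_{y,y'},G\rangle=H_{y,y'}$. Dividing (2) by $M^2a(y,y')$ turns it into

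$$\frac{F_{A_{y,y'}}}{\sqrt D}+\frac{\delta(\|U^\top v\|-\|v\|)}{a(y,y')}\le1.\tag{11}$$

Apply (8) to each $v^\top/\|v\|$, with $r=2+\log(2|\mathcal Y|^2/p)$. By Markov's inequality and a union bound, with probability at least $1-p/2$ the second term of (11) has absolute value at most $C\kappa\sqrt{r/D}\le\eta/10$ for all pairs.

Now apply Lemma 10 to the matrices $A_{y,y'}$ together with $0$. There are at most $|\mathcal Y|^2$ of them, and if all vanish the next bound is trivial. Since $D\ge D_0$, with probability at least $1-p/2$,

$$\Big|\max_A\frac{F_A}{\sqrt D}-\frac w{\sqrt D}\Big|\le\frac\eta{10}\cdot\frac w{\sqrt D}+\frac\eta{10}.$$

Assume both events hold. If $D\ge(1+\eta)w^2$, then $w/\sqrt D\le1-\eta/3$. Every left side in (11) is then at most $1-\eta/3+3\eta/10<1$.

If $D\le(1-\eta)w^2$, then $w/\sqrt D\ge1+\eta/2$. Some left side is then at least $(1-\eta/10)(1+\eta/2)-\eta/5>1$. This proves both parts.

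Part 1 gives $D^*(p)\le\max\{D_0,(1+\eta)w^2\}+1$. If $(1-\eta)w^2\ge D_0+1$, part 2 at $D=\lfloor(1-\eta)w^2\rfloor$ gives $D^*(p)>(1-\eta)w^2$. Otherwise the lower bound in (4) is trivial. ∎

### A.4 Proof of Proposition 5

In this proof, constants may depend on $p,\mu,\delta$. Note that $\kappa\le\sqrt2\,\delta/a_0$. Counting the entries of $B_{y,y'}$ gives

$$\operatorname{Var}(y^\top Gv)=2s(k-s)+4\binom s2+s^2\in[sk,3sk].$$

Therefore

$$\frac ks\le\operatorname{Var}H_{y,y'}\le\frac{3k}{a_0^2s}.\tag{12}$$

By (4) with $\eta=\frac12$, it suffices to bound $\sigma^2+\log|\mathcal Y|$ both by $Cw^2$ and by $CD^*(p)$.

*Step 1: a distance inequality.* For each $y\in\mathcal Y$, choose a nearest other member $y^\circ$. Put $s_y=|y\setminus y^\circ|$ and $H_y=H_{y,y^\circ}$. We claim that

$$\operatorname{Var}(H_y-H_z)\ge\frac{\min\{|y\setminus z|,\,|y\setminus z^\circ|\}}{2s_y}.\tag{13}$$

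For each of the $s_y$ indices $j\in y^\circ\setminus y$, row $j$ of $B_{y,y^\circ}$ equals $-y^\top$. The negative entries in row $j$ of $B_{z,z^\circ}$ all lie in $z^\circ$ if $j\in z$, and all lie in $z$ otherwise.

In each of these rows, $A_{y,y^\circ}$ and $A_{z,z^\circ}$ thus differ by at least $1/(2a(y,y^\circ))\ge1/(2s_y)$ in at least $\min\{|y\setminus z|,|y\setminus z^\circ|\}$ entries. Since $\operatorname{Var}H_A=2\|A\|_F^2$, the claim follows.

*Step 2: the bound by $Cw^2$.* By (13) and the same inequality with $y,z$ exchanged, $\operatorname{Var}(H_y-H_z)\ge\frac12$ for $y\ne z$, unless $y=z^\circ$ and $z=y^\circ$. The exceptional pairs are disjoint. Sudakov's inequality gives $w^2\ge c\log(|\mathcal Y|/2)$.

Also $2\pi w^2\ge\sigma^2\ge1$, by (12). Hence $\sigma^2+\log|\mathcal Y|\le Cw^2$.

*Step 3: $\sigma^2\le CD^*(p)$.* By (11), storage implies

$$F_{A_{y,y'}}\le(1+\kappa)\sqrt D\qquad\text{for all pairs}.\tag{14}$$

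Choose $A=A_{y,y'}$ with $\operatorname{Var}H_A=\sigma^2$. By (9), the variable $F_A/\sigma$ satisfies the hypothesis of (F3) with $K=K_A$. Using (10), for every $D\ge D^*(p)$ we get

$$1-p\le\Phi\big((1+\kappa)\sqrt D/\sigma\big)+C/\sqrt D,$$

where $\Phi$ is the Gaussian distribution function. Take $D$ to be a large constant multiple of $D^*(p)$. Since $1-p>\frac12$, the claim follows.

*Step 4: $\log|\mathcal Y|\le CD^*(p)$.* Again let $D$ be a large constant multiple of $D^*(p)$, so that storage has probability greater than $\frac12$.

Lemma 10, with accuracy $\frac12$ and failure probability $\frac14$, applies to any subfamily of at most $e^{cD}$ of the matrices $A_{y,y^\circ}$, with $0$ added. By (14) and Step 3, every such subfamily has width at most $C\sqrt D$.

By Sudakov's inequality, there is then a constant $R$ such that every $R$-separated subset of $\{H_y\}$ in $L^2$ has at most $e^{cD}$ elements. Take a maximal one, and let $\mathcal Z$ contain $z$ and $z^\circ$ for each of its elements $H_z$. Then $|\mathcal Z|\le2e^{cD}$. By (13), each $y\in\mathcal Y$ has some $z\in\mathcal Z$ with $|y\setminus z|\le2R^2s_y$.

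Group the members $y\notin\mathcal Z$ by this $z$ and by the power of two $\ell$ with $\ell\le|y\setminus z|<2\ell$. By (12), $k/\sigma^2\le|y\setminus z|\le k$. So at most $2+\log_2\sigma^2\le CD$ values of $\ell$ occur.

Fix a group $\mathcal J$. Its members satisfy $\|y-z\|^2<4\ell$, and any two satisfy $\|y-\tilde y\|^2\ge2s_y\ge\ell/R^2$. By Markov's inequality, with probability at least $\frac12$,

$$\sum_{y\in\mathcal J}\|U^\top(y-z)\|^2\le8\ell|\mathcal J|.$$

Some $U$ satisfies this and also stores $\mathcal Y$. For that $U$, at least half of the points $U^\top y$ with $y\in\mathcal J$ lie within $4\sqrt\ell$ of $U^\top z$. By (7), $\|U^\top v\|^2\ge\mu\|v\|^2$, so these points are at mutual distance at least $\sqrt{\mu\ell}/R$.

Comparing volumes gives $|\mathcal J|\le2(1+8R/\sqrt\mu)^D$. Summing over the groups gives $\log|\mathcal Y|\le CD$. ∎

### A.5 Proofs of Propositions 6 and 7

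**Proposition 6.** Fix $v$ and let $V_v=\max_{y\in\mathcal Y_v}H_{y,y-v}$. All members of $\mathcal Y_v$ agree on the support of $v$. Off that support, the entries of $Gv$ are independent $N(0,2s)$ variables. Hence $\mathbb EV_v=\psi(s)\omega(\mathcal Y_v)\ge0$, which proves the lower bound.

At most $N^{2s}$ vectors $v$ have a given $s$. By (F2) and (12),

$$\Pr\Big(\max_v(V_v-\mathbb EV_v)>x\Big)\le\sum_{s\ge1}N^{2s}e^{-a_0^2sx^2/(6k)}\le2e^{-a_0^2x^2/(12k)}$$

whenever $a_0^2x^2\ge24k\log N$. Integrating proves the upper bound. ∎

**Proposition 7.** Consider first the three symmetric networks, and let $s_0$ be the least value of $s$. Since $\psi$ decreases, (F2) gives $\psi(s)\omega(\mathcal Y_v)\le\psi(s_0)\sqrt{2k\log|\mathcal Y|}$.

This bound is attained asymptotically. We fix a $v$ with $s=s_0$ and build a member of $\mathcal Y_v$ greedily, using that the maximum of $r$ independent standard Gaussians has mean $(1+o(1))\sqrt{2\log r}$.

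- *Subsets.* Here $s_0=1$ and $\log|\mathcal Y|\sim k\log(N/k)$. Take $v=e_1-e_2$. Split the other indices into $k-1$ nearly equal groups, and pick the best index in each.
- *Trees.* Here $s_0=1$, $k=n-1$ and $|\mathcal Y|=n^{n-2}$. Keep the edge $12$ and let $v$ exchange $13$ for $23$. Join each vertex $j\ge4$ to its best earlier vertex.
- *Matchings.* Here $s_0=2$, $k=n$ and $|\mathcal Y|=n!$. Let $v$ exchange the two matchings of a fixed $K_{2,2}$. Match each remaining row in turn to its best free column.

In each case $\log N=o(\log|\mathcal Y|)$, so Proposition 6 gives $w^2\sim2\psi(s_0)^2k\log|\mathcal Y|$. We have $\psi(1)=\sqrt2/a_0$ and $\psi(2)=1/(1-\mu-\delta)$. Since $\sigma^2=O(k)$ and $\kappa=O(1)$, Proposition 4 gives the stated values.

For sequential subsets, $h(y')-h(y)\le2\lambda s$. The slacks are thus at least those of the symmetric network with $\mu$ replaced by $(1+2\lambda)\mu$. That network bounds $w$, $\sigma$ and $\kappa$ from above.

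The two slacks coincide when $v=e_1-e_4$ and $(y_1,\dots,y_5)=(1,0,1,0,1)$. Choosing the remaining $k-3$ indices greedily gives the matching lower bound on $w$, and Proposition 4 applies again. ∎

### A.6 Proof of Proposition 8

Write $\rho=\langle u_i,u_j\rangle$ and $f=(u_j-u_i)/\|u_j-u_i\|$. The tuple $(i,j,T)$ violates (3) exactly when

$$\sum_{l\in T}\langle f,u_l\rangle>\phi(\rho).\tag{15}$$

The function $\phi$ is strictly decreasing, satisfies $0<\phi(0)<1/\sqrt2$, and vanishes at some $\rho^*\in(0,1)$. Put $t(\rho)=\phi(\rho)_+/(k-1)$, or $t(\rho)=0$ if $k=1$.

**Storage.** Let $\Lambda<\Lambda_b$ and draw the patterns at random. By (F4) and the convexity of $I$, the mean of $r$ independent projections $\langle f,u_l\rangle$ exceeds $t\ge0$ with probability at most $e^{-DrI(t)+o(D)}$.

Using $(\rho^*,0)$ in (5) gives $(2-b)\Lambda<I(\rho^*)$. So the expected number of pairs with $\rho\ge\rho^*$ is $o(N^b)$. For $k=1$ there are no other violations.

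For $k\ge2$, choose $0=\rho_0<\dots<\rho_n=\rho^*$ with $I(\rho_r)-I(\rho_{r-1})<\Lambda_b-\Lambda$. These points split $[-1,\rho^*]$ into cells $[-1,\rho_1],[\rho_1,\rho_2],\dots$. Up to factors $e^{o(D)}$:

- a pair lies in cell $r$ with probability at most $e^{-DI(\rho_{r-1})}$;
- a tuple has its pair in cell $r$ and satisfies (15) with probability at most $e^{-D[I(\rho_{r-1})+(k-1)I(t(\rho_r))]}$.

Using $(\rho_r,t(\rho_r))$ in (5), either the first exponent exceeds $(2-b)\Lambda$ or the second exceeds $(k+1-b)\Lambda$. In the first case, mark all pairs in the cell. In the second, mark its violating tuples. Also mark the pairs with $\rho\ge\rho^*$.

The expected number of marked objects is $o(N^b)$, and every violation contains one. For $b=0$, with probability tending to one nothing is marked. For $b=1$, delete one pattern from each marked object. Starting from a slightly larger $\Lambda$ proves part 2.

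**Failure.** Let $\Lambda>\Lambda_0$. Take a near-minimizer $(\rho,t)$ in (5) with $t=t(\rho)$, and then increase $\rho$ slightly. We obtain $t^2\le\frac12$, $(k-1)t>\phi(\rho)$, and

$$I(\rho)+rI(t)<(r+2)\Lambda\qquad(0\le r\le k-1).\tag{16}$$

Inequality (16) holds at both endpoints by (5), and in between because it is affine in $r$.

Take orthonormal vectors $f$, $f_0$ and $(f_l)_{l\in T}$, and let $\chi^2=(1-\rho)/2\le\frac12$. The configuration

$$u_i=\sqrt{1-\chi^2}\,f_0-\chi f,\qquad u_j=\sqrt{1-\chi^2}\,f_0+\chi f,\qquad u_l=tf+\sqrt{1-t^2}\,f_l$$

satisfies (15) and has a positive definite Gram matrix $\Gamma$. For a nonempty set $S$ of its indices, let $J_S=-\frac12\log\det\Gamma_S$.

We claim that $J_S<|S|\Lambda$. Let $r=|S\cap T|$ and $\tau=t^2/(1-t^2)\le1$, so that $I(t)=\frac12\log(1+\tau)$. We use (16) and the bound $I(xt)\le x^2I(t)$ for $0\le x\le1$. Singletons have $J_S=0$, and three cases remain.

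- *$S$ contains both $i$ and $j$.* Then $J_S=I(\rho)+rI(t)<(r+2)\Lambda$.
- *$S$ contains exactly one of them.* Then $J_S=rI(t)-\frac12\log(1+r\tau(1-\chi^2))$. For $r\ge2$ this is at most $(r-1)I(t)<(r+1)\Lambda$. For $r=1$ it equals $I(\chi t)\le I(t)/2<2\Lambda$.
- *$S$ contains neither.* Then $J_S=rI(t)-\frac12\log(1+r\tau)$. For $r\ge3$ we have $1+r\tau\ge(1+\tau)^2$, so $J_S\le(r-2)I(t)<r\Lambda$. For $r=2$ it equals $I(t^2)\le I(t)/2<\Lambda$.

Choose $\zeta>0$ with $J_S+4\zeta<|S|\Lambda$ for all $S$. Choose a small box of Gram matrices around $\Gamma$ on which (15) persists and each $J_S$ changes by at most $\zeta$. Let $Z$ count the ordered $(k+1)$-tuples of distinct patterns whose Gram matrix lies in the box.

Write $J$ for $J_S$ at the full index set. By (F4), a given tuple is counted with probability $P\ge e^{-D(J+\zeta)-O(\log D)}$.

Now condition on the patterns in the positions $S$ of that tuple. By rotation invariance, the conditional probability depends only on their Gram matrix. Taking the ratio of densities in (F4) bounds it by

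$$e^{-D(J-J_S-2\zeta)+O(\log D)}\le P\,e^{D(J_S+3\zeta)+O(\log D)}.$$

Disjoint tuples are independent. A given tuple meets $O(N^{k+1-|S|})$ others exactly in their positions $S$. Hence

$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\sum_{S\ne\emptyset}N^{-|S|}e^{D(J_S+3\zeta)+O(\log D)}\longrightarrow0.$$

By Chebyshev's inequality, a violation exists with probability tending to one. ∎

### A.7 Proof of Proposition 9

**Part 1.** Let $n=\lfloor N/2\rfloor$. We may assume $n\ge k$. Pair the patterns and put $d_i=x_{2i}-x_{2i-1}$.

Fix $i$ and a set $E$ of $k-1$ other pairs. Let $T$ contain one member of each pair in $E$, and let $T'$ contain the other members. Add (3) for $(2i,2i-1,T)$ and $(2i-1,2i,T')$. The least favorable choice of $T$ gives

$$\sum_{j\in E}|\langle d_i,d_j\rangle|<\|d_i\|^2.$$

The matrix $Q_{ij}=\langle d_i,d_j\rangle/\|d_i\|^2$ has unit diagonal and rank at most $D$. In each row, the off-diagonal entries of absolute value above $1/(k-1)$ have absolute sum below 1.

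Consider the entrywise $r$th power of $Q$. It has trace $n$, rank at most $\varrho=\binom{D+r-1}r$, and squared Frobenius norm at most $n(2+n(k-1)^{-2r})$. The squared trace is at most the rank times the squared Frobenius norm, so

$$n\le\varrho\,\big(2+n(k-1)^{-2r}\big).$$

For $r=\lceil25D/k^2\rceil$ and $k\ge4$, we have $\varrho\le(e(1+k^2/25))^r\le((k-1)^2/2)^r$. Thus $n\le4\varrho$, and $N\le2n+1\le4k^{2r}\le4k^{2+50D/k^2}$.

**Part 2.** Equal norms give $\langle x_i-x_j,x_i+x_l\rangle=\langle x_i-x_j,x_l-x_j\rangle$. So (3) holds for some $\beta,\epsilon>0$ if and only if every three patterns form an acute triangle.

Such sets have at most $2^D$ points (Danzer and Grünbaum, 1962). Gerencsér and Harangi (2019) construct one with $2^{D-2}+1$ points in $\mathbb R^{D-1}$. Append the coordinate $\sqrt{L-\|x\|^2}$ to each of its points $x$. The resulting points lie on a sphere. The differences between the new coordinates tend to zero as $L\to\infty$, so the set is still acute for large $L$. Rescale it to radius $M$. ∎
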